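# Finitely Many Output Statistics for Blind Separation — Contrast Functions and Infinitely Divisible Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

On-line algorithms based on minimum mutual information replace each marginal entropy by a function of finitely many averages of the standardized output. Yang and Amari (1997) use the third and fourth cumulants. We ask which sources such a criterion can separate if it is to be a contrast function, that is, if separation is to be a global minimum for all sources. The statistics and the function combining them are continuous, and the sources have moments of all orders.

For statistics of at most quadratic growth, a separating contrast exists if and only if at most one source is infinitely divisible. Thus two Laplace or logistic sources cannot be separated, however many such statistics are used. When the condition holds, bounded statistics chosen for the sources suffice. The growth exponent 2 is sharp when the outputs are whitened.

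Next, we show that among statistics of polynomial growth, only the Hermite polynomials in their span allow a contrast to respond to sources whose statistics are nearly Gaussian. Finally, without whitening, a contrast based on the third and fourth cumulants can separate the sources if and only if at most one of them has $\kappa_3=0$ and $\kappa_4\ge0$.

## 1 Introduction

Suppose that we observe $n$ linear mixtures of $n$ independent sources. The mutual information (MI) of the de-mixed outputs is always minimal at separation. It has no other global minima when at most one source is Gaussian (Comon 1994). However, the MI depends on the whole output distributions. Yang and Amari (1997) approximate it by the Gram-Charlier expansion, so that their algorithm needs to track only two cumulants per output. They suggest that other expansions may suit other sources, and they mention speech as a case where maximum entropy performs better. We study how far this approach can be improved by changing the statistics and the formula that combines them.

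Sums of squared cumulants are known to be contrast functions for whitened outputs (Comon 1994; Virta et al. 2015). Since cumulants are sensitive to outliers, Hyvärinen (1998) introduced approximations based on slowly growing statistics. Examples in which particular approximations of this kind fail were given by Wei (2014) and Issoglio et al. (2021). Mathis and Douglas (2002) showed that no fixed activation function is suitable for all non-Gaussian sources. Longer expansions also have a limitation: under a tail condition, the low signal-to-noise expansion associated with the entropy diverges for every non-Gaussian input (Zhang 2026).

These results leave room for a contrast that combines many robust statistics non-linearly. Any finite list of statistics confuses some sources with the Gaussian, but a given non-Gaussian source can be distinguished by lengthening the list. One might therefore expect a long enough list to give a contrast that separates any given sources.

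This is false. Every contrast built from finitely many statistics of at most quadratic growth of the standardized outputs treats all infinitely divisible sources as Gaussian (Theorem 1). Infinite divisibility is also the only obstruction. For these contrasts, Comon's condition "at most one Gaussian source" becomes exactly "at most one infinitely divisible source" (Theorem 2). With whitening, growth of any order $p>2$ restores Comon's condition (Theorem 3). To our knowledge, this characterization is new. We also show that the Gram-Charlier statistics are indispensable near the Gaussian (Theorem 4), and we determine what $\kappa_3$ and $\kappa_4$ can do without whitening (Theorem 5).

Several tools are borrowed. The passage from superadditive functionals to contrasts is due to Pham (2000), following Huber (1985). The logarithm of the characteristic function has been used for separation by, among others, Kumar et al. (2024). We also use Lindeberg's replacement method, compound Poisson approximation, and Schoenberg's theorem.

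Section 2 gives the definitions. The impossibility result is proved in Section 3, and the matching constructions are given in Section 4. Section 5 treats the Gram-Charlier statistics. Examples and conclusions follow in Sections 6 and 7, and four calculations are placed in the appendices.

## 2 Problem

A *source* is a non-constant real random variable with moments of all orders. We take sources to have mean zero and variance one. Throughout, $Z$ is standard Gaussian, $S'$ is an independent copy of $S$, and random variables that are added together are independent. We write $f_S(t)=E[e^{itS}]$ and $x_+=\max(x,0)$.

Let $\boldsymbol S=(S_1,\dots,S_n)^T$, $n\ge2$, consist of independent sources. Let $\boldsymbol A$ be the mixing matrix and $\boldsymbol W$ the de-mixing matrix. The outputs are $Y_a=\boldsymbol c_a\cdot\boldsymbol S$, where $\boldsymbol c_a$ is the $a$-th row of $\boldsymbol C=\boldsymbol{WA}$.

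The *statistics* are continuous functions $\boldsymbol G=(G_1,\dots,G_r)$ of at most polynomial growth. For $Y$ with standard deviation $\sigma$, put

$$\theta(Y)=E\big[\boldsymbol G((Y-E[Y])/\sigma)\big],\qquad V=\operatorname{span}\{1,y,y^2,G_1,\dots,G_r\}.$$

The set $\mathcal D$ of all vectors $\theta(S)$ is convex. An *index* is a functional

$$J(Y)=F(\theta(Y)),\qquad F:\mathcal D\to\mathbb R\ \text{continuous},$$

normalized by $J(Z)=0$. If the entropy of $Y$ is approximated by $\frac12\log(2\pi e\sigma^2)-J(Y)$, the approximate MI is, up to an additive constant,

$$I_J(\boldsymbol C)=\sum_{a=1}^n\{\log\|\boldsymbol c_a\|-J(Y_a)\}-\log|\det\boldsymbol C|. \tag{1}$$

For example, formula (21) of Yang and Amari (1997), applied to standardized outputs as in their Section 4.2, corresponds to

$$J=\frac{\kappa_3^2}{12}+\frac{\kappa_4^2}{48}-\frac38\kappa_3^2\kappa_4-\frac{\kappa_4^3}{16}. \tag{2}$$

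We call $J$ a *full contrast* if $I_J(\boldsymbol C)\ge I_J(\boldsymbol I)$ for all $n$, all sources and all non-singular $\boldsymbol C$. We call it a *whitened contrast* if this holds for all orthogonal $\boldsymbol C$. In that case the inequality reads $\sum_aJ(Y_a)\le\sum_jJ(S_j)$. Every full contrast is a whitened contrast. Changing the sign of one source shows that both satisfy $J(-S)=J(S)$.

A contrast *separates* given sources if every minimizer of (1), in the corresponding set of matrices, is a permutation matrix times a diagonal matrix. Our problem is to find the sources for which a separating contrast exists. The negative results use the contrast inequality only for $n=2$. The constructed contrasts satisfy it for every $n$.

## 3 Statistics of at Most Quadratic Growth

### 3.1 Some properties of contrast functions

A whitened contrast does not prefer the $45^\circ$ mixture of two identically distributed sources:

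$$J\Big(\frac{S+S'}{\sqrt2}\Big)+J\Big(\frac{S-S'}{\sqrt2}\Big)\le2J(S)\quad\text{for every source }S. \tag{3}$$

This is the only property of contrasts needed in this section.

**Lemma 1** *If an index satisfies (3), then $J\ge0$. If moreover $J(S)=0$, then $J$ vanishes on the sum of $2^k$ independent copies of $S$, for every $k$.*

*Proof.* One of the two terms on the left of (3) is at most $J(S)$. Repeating this choice gives variables $Y_k=2^{-k/2}\sum_{i\le2^k}\pm S^{(i)}$ with $J(Y_k)\le J(S)$, where the $S^{(i)}$ are independent copies of $S$. They converge in law to $Z$, and their moments of each order are bounded. Hence $\theta(Y_k)\to\theta(Z)$, and $J(S)\ge0$. If $J(S)=0$, both terms on the left of (3) must now vanish, and induction gives the second claim. ∎

We also need to change the statistics of a distribution by a prescribed amount.

**Lemma 2** *Let $\mathcal E$ be a finite-dimensional space of continuous functions. There are $R>0$ and a linear map $\ell\mapsto h_\ell$, from $\mathcal E^*$ to bounded functions supported in $[-R,R]$, such that*

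$$\int gh_\ell\,dy=\ell(g)\quad(g\in\mathcal E),\qquad \|h_\ell\|_\infty\le\mathrm{const}\cdot\|\ell\|.$$

*Proof.* For large $R$, no non-zero member of $\mathcal E$ vanishes identically on $[-R,R]$. Represent $\ell$ by a member of $\mathcal E$ in the inner product of $L^2[-R,R]$, and set that function to zero outside the interval. The bound holds because the dimension is finite. ∎

### 3.2 Infinitely divisible sources

A source $X$ is *infinitely divisible* if, for every $N$, it has the law of a sum of $N$ independent identically distributed variables. There is then a Lévy process $(X_\tau)$ with $X_1$ distributed as $X$. Each $X_\tau$ has mean zero, variance $\tau$ and moments of all orders (Sato 1999).

Assume in this subsection that $|G_i(y)|\le\mathrm{const}\cdot(1+y^2)$ and that $J$ satisfies (3). We show that $J(X)=0$.

The growth condition has the following consequence. If sources $Y_k$ converge in law to a source $Y$, then the $Y_k^2$ are uniformly integrable, because all the second moments equal one. Therefore $\theta(Y_k)\to\theta(Y)$ and

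$$J(Y_k)\to J(Y). \tag{4}$$

We join $Z$ to $X$ by the sources

$$T_{v,N}=\sqrt v\,Z+\sqrt N\,X_{(1-v)/N},\qquad 0\le v\le1,\quad N=1,2,\dots$$

The sum of $K$ independent copies of $T_{v,KN}$, divided by $\sqrt K$, has the law of $T_{v,N}$. The growth condition also makes the statistics vary with $v$ uniformly in $N$.

**Lemma 3** *Fix $v\in(0,1]$ and $g\in V$. There is a constant $B$ such that, for all $N$ and all $w\in[v/2,v]$,*

$$|E[g(T_{v,N})]-E[g(T_{w,N})]|\le B(v-w).$$

Appendix A contains the proof. Now consider the set

$$\mathcal U=\{v\in[0,1]:\ J(T_{v,N})=0\text{ for every }N\}.$$

It contains $1$, and it is closed by (4). Let $v$ be its smallest element, and suppose that $v>0$.

For $w\in[v/2,v)$, define a functional on $V$ by

$$\ell_N(g)=E[g(T_{v,N})]-E[g(T_{w,N})].$$

Let $h_N$ be the function supported in $[-R,R]$ that Lemma 2 assigns to $\ell_N$. It is orthogonal to $1,y,y^2$. By Lemma 3, $\sup_N\|h_N\|_\infty\to0$ as $w\to v$.

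The variable $T_{w,N}$ is the sum of a Gaussian of variance $v/2$ and a variable that lies in $[-2,2]$ with probability at least $3/4$. Its density $p_{w,N}$ therefore has a positive lower bound on $[-R,R]$ that is independent of $w$ and $N$. So we can fix one $w<v$ for which

$$p_{w,N}+h_N\ge0\quad\text{for all }N.$$

This function is the density of a source $U_N$. By construction $\theta(U_N)=\theta(T_{v,N})$, and hence $J(U_N)=0$.

Fix $N$ and let $K$ run through the powers of two. Let $Y_K$ be the sum of $K$ independent copies of $U_{KN}$, divided by $\sqrt K$. Lemma 1 gives $J(Y_K)=0$. We now use $|z^K-\zeta^K|\le K|z-\zeta|$ for $|z|,|\zeta|\le1$, together with the orthogonality of $h_{KN}$ to $1,y,y^2$:

$$|f_{Y_K}(t)-f_{T_{w,N}}(t)|\le K\Big|\int e^{ity/\sqrt K}h_{KN}(y)\,dy\Big|\le\frac{|t|^3}{6\sqrt K}\int_{-R}^R|y|^3|h_{KN}(y)|\,dy\longrightarrow0.$$

Thus $Y_K$ converges in law to $T_{w,N}$, and (4) gives $J(T_{w,N})=0$. Since $N$ was arbitrary, $w\in\mathcal U$. This contradicts the choice of $v$. Therefore $0\in\mathcal U$, and $J(X)=J(T_{0,1})=0$.

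If instead (3) fails for some source, then by (4) it also fails for a bounded source with a smooth density, since such sources approximate every source in law. We have proved the following.

**Theorem 1** *Let $J$ be an index whose statistics have at most quadratic growth. If $J$ is a whitened contrast, then $J(X)=0$ for every infinitely divisible source $X$.*

*More precisely, if $J(X)\ne0$ for one infinitely divisible source, there are two independent, identically distributed, bounded sources with a smooth density for which $I_J$ is strictly smaller at the $45^\circ$ mixture than at separation.*

It is essential that the statistics are finite in number. For an infinitely divisible source, Kolmogorov's formula gives $\log f_X(t)=\int(e^{itx}-1-itx)x^{-2}\rho(dx)$ with a probability measure $\rho$. Unless $X$ is Gaussian, it follows that

$$\log|f_X(t)|^2+t^2>0\quad(t\neq0),\qquad \kappa_4(X)=\int x^2\rho(dx)>0. \tag{5}$$

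So the functional $\sup_{0<t\le1}(1+t^{-2}\log|f_S(t)|^2)_+$ is positive at $X$. It satisfies the whitened contrast inequality, because $\log|f|^2$ is additive over independent summands. It uses bounded statistics, but a continuum of them.

## 4 Construction of Separating Contrasts

### 4.1 A sufficient condition

We call an index $\lambda\ge0$ *shrinking* if, for all independent sources and all unit vectors $\boldsymbol q$,

$$\lambda(\boldsymbol q\cdot\boldsymbol S)\le\sum_jq_j^2\lambda(S_j), \tag{6}$$

with strict inequality whenever some $j$ has $0<|q_j|<1$ and $\lambda(S_j)>0$. Finite sums and positive multiples of shrinking indices are shrinking. The next lemma follows the argument of Pham (2000).

**Lemma 4** *A shrinking index $\lambda$ is a whitened contrast. If $\sup\lambda<1$, then $J=-\frac12\log(1-\lambda)$ is a full contrast. Both separate any sources of which at most one has $\lambda(S_j)=0$.*

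*Proof.* For orthogonal $\boldsymbol C$, sum (6) over the rows. For non-singular $\boldsymbol C$, (6) and Hadamard's inequality give

$$\prod_a\|\boldsymbol c_a\|^2(1-\lambda(Y_a))\ge\prod_a\sum_jC_{aj}^2(1-\lambda(S_j))\ge(\det\boldsymbol C)^2\prod_j(1-\lambda(S_j)).$$

This is $I_J(\boldsymbol C)\ge I_J(\boldsymbol I)$. In both cases, equality requires equality in (6) for every row. If at most one $\lambda(S_j)$ is zero, each row then has only one non-zero entry. ∎

### 4.2 Bounded statistics

Fix $p\in(2,4]$ and put

$$\beta=2+\frac{p-2}3,\qquad\alpha=2+\frac{2(p-2)}3 .$$

We construct indices $\lambda\ge0$ satisfying

$$\lambda(\boldsymbol q\cdot\boldsymbol S)\le\sum_j|q_j|^\beta\lambda(S_j)\quad\text{for all unit vectors }\boldsymbol q. \tag{7}$$

They are shrinking because $\beta>2$.

The difficulty is that mixing rescales each source by an arbitrary factor, while we may look at only finitely many frequencies. The next lemma uses the gap between $\alpha$ and $\beta$ to absorb the interpolation error.

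**Lemma 5** *Given $0<\delta\le B$, there is a finite set $\mathcal T\subset(0,1]$ containing $1$ with the following property. Let $u\in C^2[0,1]$ satisfy $|u''|\le B$ and $u(x)\le Bx^p$, and put*

$$M[u]=\max\Big\{\delta,\ \max_{c\in\mathcal T}u(c)/c^\alpha\Big\}.$$

*Then $M[u]\le B$, and $u(qc)\le M[u]\,q^\beta c^\alpha$ for all $c\in\mathcal T$ and $q\in[0,1]$.*

Appendix B contains the proof. We first use the lemma to detect small values of the characteristic function.

**Lemma 6** *Let $T>0$ and $0<\delta\le1/4$. There is a bounded index $\Gamma\ge0$ satisfying (7), with statistics of the form $\cos ty$ and $\sin ty$, such that:*

1. *if $\Gamma(S)\le1$, then $|f_S(t)|^2\ge e^{-T^2}/2$ on $[-T,T]$;*
2. *if $|f_S(t)|^2e^{t^2}\ge1$ for all $t$, then $\Gamma(S)=0$;*
3. *if $|f_S(T)|^2e^{T^2}<1-\delta$, then $\Gamma(S)>0$.*

*Proof.* Put $u_S(x)=1-|f_S(xT)|^2e^{x^2T^2}$. We have $u_S\le1$ and $|f_S(t)|^2=E[\cos t(S-S')]\ge1-t^2$. Together with $e^{t^2}\ge1+t^2$, these give $u_S(x)\le T^4x^4$. Since $|f_S|,|f_S'|,|f_S''|\le1$, the derivative $u_S''$ is bounded uniformly in $S$. Thus Lemma 5 applies with one constant $B\ge1$ for all sources. Define

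$$\Gamma(S)=(M[u_S]-\delta)/\delta.$$

For $Y=\boldsymbol q\cdot\boldsymbol S$ and $c\in\mathcal T$,

$$u_Y(c)=1-\prod_j\big(1-u_{S_j}(|q_j|c)\big)\le\sum_j\big(u_{S_j}(|q_j|c)\big)_+\le c^\alpha\sum_j|q_j|^\beta M[u_{S_j}].$$

As $\sum_j|q_j|^\beta\le1$, this proves (7). If $\Gamma(S)\le1$, Lemma 5 with $c=1$ gives $u_S\le2\delta\le1/2$ on $[0,1]$, which proves property 1. Properties 2 and 3 follow from the definition. ∎

Where $\Gamma\le1$, we can take logarithms. For a centered variable $U$ whose characteristic function has no zero in $[-T,T]$, let $\operatorname{Log}f_U$ be the continuous logarithm vanishing at $0$. Consider a finite sum

$$Q(U)=b_0\operatorname{Var}U+\operatorname{Re}\sum_{l\ge1}b_l\operatorname{Log}f_U(s_l),\qquad b_0\in\mathbb R,\ b_l\in\mathbb C,\ |s_l|\le T. \tag{8}$$

It is additive over independent summands.

**Lemma 7** *Let $\Gamma\ge0$ be an index satisfying (7), and let $Q$ be as in (8). Suppose there are $d,B>0$ such that, for every source $S$:*

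*(i) if $\Gamma(S)\le1$, then $|f_S|\ge d$ on $[-T,T]$;*

*(ii) if $|x|\le1$ and $|f_{xS}|\ge d$ on $[-T,T]$, then $Q(xS)\le B\max\{1,\Gamma(S)\}|x|^p$.*

*Let $S_*$ be a source with $\Gamma(S_*)\le1$ and $Q(S_*)>0$. Then there is an index $\lambda\ge0$ satisfying (7) with $\lambda(S_*)>0$. It uses the statistics of $\Gamma$ and finitely many sines and cosines, and it is bounded if $\Gamma$ is.*

*Proof.* Call $S$ *regular* if $\Gamma(S)\le1$. For regular $S$ we have $|(\operatorname{Log}f_S)''|\le2/d^2$ on $[-T,T]$. After enlarging $B$, the functions $u_S^\pm(x)=Q(\pm xS)$ therefore satisfy the hypotheses of Lemma 5. Choose $0<\delta<Q(S_*)$ and put

$$L(S)=\max\{M[u_S^+],M[u_S^-]\}-\delta\in[0,B].$$

Define $\lambda=\max\{B\Gamma,L\}$ on regular sources and $\lambda=B\Gamma$ on the others. Then $\lambda(S_*)\ge Q(S_*)-\delta>0$.

We first check that $\lambda$ is an index. The value $L(S)$ involves $\operatorname{Log}f_S$ at finitely many points. Include these points and $0$ in a partition of $[-T,T]$ of mesh at most $d/2$. On each cell, the ratio of $f_S$ to its value at an endpoint stays within $1/2$ of $1$. So the required values of $\operatorname{Log}f_S$ are sums of principal logarithms of ratios at adjacent partition points. They are continuous functions of finitely many averages of sines and cosines. The two formulas for $\lambda$ agree where $\Gamma=1$, so $\lambda$ is continuous in the statistics.

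It remains to prove (7) for $Y=\boldsymbol q\cdot\boldsymbol S$. We have $B\Gamma(Y)\le\sum_j|q_j|^\beta\lambda(S_j)$, so we need only bound $L(Y)$ for regular $Y$. Let $|c|\in\mathcal T$. On $[-T,T]$, each factor of $f_{cY}=\prod_jf_{cq_jS_j}$ has modulus at least $d$, because the product does. If $S_j$ is regular, Lemma 5 gives

$$Q(cq_jS_j)\le(\lambda(S_j)+\delta)|q_j|^\beta|c|^\alpha .$$

If $S_j$ is not regular, (ii) gives $Q(cq_jS_j)\le\lambda(S_j)|cq_j|^p$, so the same bound holds. Summing over $j$,

$$Q(cY)/|c|^\alpha\le\delta+\sum_j|q_j|^\beta\lambda(S_j).$$

This is the required bound on $L(Y)$. ∎

Now take $p=4$, and let $S_*$ be a source that is not infinitely divisible. We construct a bounded shrinking index, with trigonometric statistics, that is positive at $S_*$.

If $|f_{S_*}(T)|^2e^{T^2}<1$ for some $T>0$, Lemma 6 with a small $\delta$ provides it.

Otherwise $f_{S_*}$ has no real zero. We use Schoenberg's theorem (Berg et al. 1984): if $\psi(-t)=\overline{\psi(t)}$, and $\sum_{k,l}z_k\bar z_l\psi(t_k-t_l)\ge0$ for all finite families with $\sum_kz_k=0$, then $e^{\tau\psi}$ is positive definite for every $\tau>0$. If $\operatorname{Log}f_{S_*}$ had this property, Bochner's theorem would make $S_*$ infinitely divisible. So there are $t_k$ and $z_k$, with $\sum_kz_k=0$, such that

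$$Q(U)=-\sum_{k,l}z_k\bar z_l\operatorname{Log}f_U(t_k-t_l)$$

is positive at $S_*$. Put $T=\max|t_k-t_l|$ and take $\Gamma$ from Lemma 6. Then $\Gamma(S_*)=0$, and (i) holds with $d^2=e^{-T^2}/2$.

To check (ii), first let $|x|T\le1$. On $[-T,T]$ we have $|f_{xS}-1|\le x^2T^2/2\le1/2$, and hence

$$|\operatorname{Log}f_{xS}-(f_{xS}-1)|\le x^4T^4/4.$$

If $\operatorname{Log}f_{xS}$ is replaced by $f_{xS}-1$ in $Q(xS)$, the result is $-E\big[|\sum_kz_ke^{it_kxS}|^2\big]\le0$. Thus $Q(xS)\le\mathrm{const}\cdot x^4$, uniformly in $S$. For $|x|T>1$, the bound $|\operatorname{Log}f_{xS}|\le T/d$ gives the same conclusion. Lemma 7 now provides the index.

Given $n$ sources of which at most one is infinitely divisible, we add the indices constructed for the others and scale the sum so that its supremum is below one. Lemma 4 gives a separating full contrast.

Conversely, suppose that two sources are infinitely divisible. Their linear combinations are infinitely divisible as well. By Theorem 1, rotating this pair does not change $I_J$ for any whitened contrast with statistics of at most quadratic growth. This completes the proof of the characterization.

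**Theorem 2** *For independent sources $S_1,\dots,S_n$, the following are equivalent.*

*(a) At most one source is infinitely divisible.*

*(b) The sources are separated by some full contrast whose statistics are finitely many sines and cosines.*

*(c) The sources are separated by some whitened contrast whose statistics have at most quadratic growth.*

The contrast in (b) does not require exact knowledge of the source laws. Each constructed index is positive on a weakly open set of sources. By taking a finite cover, one contrast serves any weakly compact family of sources that are not infinitely divisible, for all $n$.

### 4.3 Statistics of faster growth

Let $X$ be infinitely divisible and not Gaussian. We give two shrinking indices that are positive at $X$.

First fix $p\in(2,3]$. Appendix C shows that $(E[|S|^p]-B_0)_+$ satisfies (7) whenever $B_0\ge6/(p-2)$. Choose such a $B_0$ with $B_0\ge E[|X|^p]$. Let $\Gamma$ be the sum of this index and the index of Lemma 6 with $T=1$. Put

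$$Q(U)=\log|f_U(1)|^2+\operatorname{Var}U.$$

By (5), $\Gamma(X)=0$ and $Q(X)>0$. Condition (i) of Lemma 7 follows from Lemma 6. Since $\log z\le z-1$ and $\cos y-1+y^2/2\le|y|^p$,

$$Q(xS)\le|x|^pE[|S-S'|^p]\le8|x|^p(B_0+\Gamma(S)).$$

This gives (ii). Lemma 7 yields a shrinking index, positive at $X$, whose only unbounded statistic is $|y|^p$.

Second, put $m_6(S)=E[(S-S')^6]$ and

$$\lambda_6(S)=\kappa_4(S)^2/m_6(S).$$

This index depends only on moments up to order six, and it is positive at $X$ by (5). The second and fourth moments of $S-S'$ are $2$ and $2\kappa_4+12$. The Cauchy-Schwarz inequality therefore gives $m_6\ge2(\kappa_4+6)^2$. As $\kappa_4\ge-2$, we obtain $\lambda_6\le1/2$. For $Y=\boldsymbol q\cdot\boldsymbol S$, the same inequality gives

$$\kappa_4(Y)^2=\Big(\sum_jq_j^4\kappa_4(S_j)\Big)^2\le\Big(\sum_jq_j^6m_6(S_j)\Big)\Big(\sum_jq_j^2\lambda_6(S_j)\Big).$$

The differences $S_j-S_j'$ are symmetric. Hence $m_6(Y)\ge\sum_jq_j^6m_6(S_j)$, with strict inequality if two of the $q_j$ are non-zero. So $\lambda_6$ is shrinking.

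Adding these indices to those of Section 4.2 and applying Lemma 4, we obtain the following.

**Theorem 3** *Suppose that at most one source is Gaussian. For every $p>2$, the sources are separated by some whitened contrast whose statistics are $O(1+|y|^p)$. They are also separated by some full contrast whose statistics are $y^3,\dots,y^6$ and finitely many sines and cosines.*

## 5 The Role of the Gram-Charlier Statistics

### 5.1 Sources near the Gaussian

The Gram-Charlier coefficients of $S$ are, up to constants, the averages of the Hermite polynomials $H_k$. In this subsection the statistics may have any polynomial growth.

By Lemma 1 and the contrast inequality for the pair $(S,Z)$, a whitened contrast satisfies

$$0\le J\big((S+Z)/\sqrt2\big)\le J(S)\quad\text{for every source }S. \tag{9}$$

Assume only (9). Define $(Pg)(y)=E[g((y+Z)/\sqrt2)]$ and

$$V_0=V,\qquad V_{j+1}=\{g\in V:\ Pg\in V_j\}.$$

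These spaces decrease, and all of them contain $1,y,y^2$. They therefore stabilize at a space $V_\infty$ with $PV_\infty\subset V_\infty$. On $L^2$ of the Gaussian measure, $P$ is self-adjoint with the complete system of eigenfunctions $H_k$ and the distinct eigenvalues $2^{-k/2}$. Hence $V_\infty$ is spanned by Hermite polynomials that belong to $V$.

Put $\ell_S(g)=E[g(S)]-E[g(Z)]$ for $g\in V$. We claim that for each $j$ there is $\varepsilon_j>0$, depending only on the statistics, such that

$$\|\ell_S\|<\varepsilon_j\ \text{ and }\ \ell_S|_{V_j}=0\quad\Longrightarrow\quad J(S)=0. \tag{10}$$

For $j=0$ this holds because $\theta(S)=\theta(Z)$. Suppose it holds for $j$, and let $\ell_S$ vanish on $V_{j+1}$. Define

$$\ell'(g_0+Pg)=\ell_S(g),\qquad g_0\in V_j,\ g\in V.$$

This is well defined, since $g_0+Pg=0$ implies $g\in V_{j+1}$. Extend $\ell'$ to $V+PV$ by setting it to zero on a fixed complement. Then $\ell'$ depends linearly on $\ell_S$.

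Add the function $h_{\ell'}$ of Lemma 2 to the standard Gaussian density. If $\ell_S$ is small enough, the result is the density of a source $U$ with $\|\ell_U\|<\varepsilon_j$ and $\ell_U|_{V_j}=0$. So $J(U)=0$, and (9) gives $J((U+Z)/\sqrt2)=0$. But for $g\in V$,

$$E[g((U+Z)/\sqrt2)]-E[g(Z)]=\ell'(Pg)=\ell_S(g).$$

Thus $(U+Z)/\sqrt2$ has the same statistics as $S$, and $J(S)=0$. This proves (10). Taking $j$ with $V_j=V_\infty$ gives the next theorem.

**Theorem 4** *For any statistics there is $\varepsilon>0$ with the following property. Let $J$ be an index with these statistics that satisfies (9), as every whitened contrast does. Then $J(S)=0$ whenever $\|\theta(S)-\theta(Z)\|<\varepsilon$ and $E[H_k(S)]=0$ for all $k\ge3$ with $H_k\in V$.*

**Corollary 1** *Suppose that $V$ contains no $H_k$ with $k\ge3$, that $F$ is real analytic on a neighborhood of $\mathcal D$, and that $J\not\equiv0$. Then $J$ is not a whitened contrast.*

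*If in addition the statistics are $C^2$ with derivatives of polynomial growth, there are two independent identically distributed sources for which separation is a strict local maximum of $I_J$ on the rotation group.*

Appendix D contains the proof.

### 5.2 The third and fourth cumulants

Let $J=F(\kappa_3,\kappa_4)$ be a full contrast. Take $\boldsymbol C$ with rows $(a,b)$ and $(0,1)$, where $a,b>0$ and $a^2+b^2=1$. The contrast inequality becomes

$$J(aS_1+bS_2)\le J(S_1)-\log a.$$

Fix $\kappa\ge0$. Let $S_1=Z$, and let $S_2$ be a symmetric three-point source with fourth cumulant $\kappa/b^4$. Together with Lemma 1, this gives $0\le F(0,\kappa)\le-\log a$. Letting $a\to1$, we obtain $F(0,\kappa)=0$. The conditions $\kappa_3=0$ and $\kappa_4\ge0$ are preserved by mixing. So two sources satisfying them cannot be separated.

For the converse, put

$$\lambda=\frac14\Big\{\frac{\kappa_3^2}{\kappa_4+3}+(-\kappa_4)_+\Big\}. \tag{11}$$

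The first term is modeled on the polynomial version of Fisher information (Kagan 2002). Since $\kappa_3^2\le\kappa_4+3$ and $\kappa_4\ge-2$, we have $\lambda\le3/4$. For $Y=\boldsymbol q\cdot\boldsymbol S$,

$$(-\kappa_4(Y))_+\le\sum_jq_j^4(-\kappa_4(S_j))_+ .$$

Also $\kappa_4(Y)+3=\sum_j(q_j^4\kappa_4(S_j)+3q_j^2)$, and each term with $q_j\ne0$ is positive. The Cauchy-Schwarz inequality gives

$$\frac{\kappa_3(Y)^2}{\kappa_4(Y)+3}\le\sum_{j:\,q_j\ne0}q_j^2\,\frac{\kappa_3(S_j)^2}{\kappa_4(S_j)+3/q_j^2}.$$

These two inequalities show that $\lambda$ is shrinking, so Lemma 4 applies.

**Theorem 5** *Independent sources are separated by some full contrast of the form $F(\kappa_3,\kappa_4)$ if and only if at most one of them has $\kappa_3=0$ and $\kappa_4\ge0$. The single contrast $-\frac12\log(1-\lambda)$, with $\lambda$ given by (11), separates all sources that meet this condition.*

## 6 Examples

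**Modulating signals.** Binary, uniform and sinusoidal (arcsine) sources are bounded, so they are not infinitely divisible. They also have $\kappa_4<0$. Both Theorem 2 and Theorem 5 give separating contrasts. The sources in the first simulation of Yang and Amari (1997) are of these types.

**Speech models.** The Laplace and logistic laws are infinitely divisible (Steutel and van Harn 2004) and have $\kappa_3=0<\kappa_4$. Two such sources cannot be separated by a contrast with statistics of at most quadratic growth, or by a full contrast in $\kappa_3$ and $\kappa_4$. They are separated by the full contrast $-\frac12\log(1-\lambda_6)$, which uses moments up to order six.

**Existing approximations.** The index (2) is negative when $\kappa_3=0$ and $\kappa_4>1/3$. By Lemma 1, it prefers the $45^\circ$ mixture for some identically distributed pair. Corollary 1 applies to every non-zero index of the form

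$$\sum_iw_i\big(E[G_i(S)]-E[G_i(Z)]\big)^2$$

with statistics of at most quadratic growth. This includes $\log\cosh y$ and $e^{-y^2/2}$, with any finite number of terms and any weights.

## 7 Conclusion

We have determined which sources can be separated by a contrast computed from finitely many statistics of at most quadratic growth of the standardized outputs. The condition is that at most one source be infinitely divisible. Adding more such statistics does not remove this condition. With whitening, statistics of any growth order above two do remove it.

The results support the choice of Gram-Charlier statistics: a contrast without a Hermite polynomial of degree at least three in the span of its statistics is constant near the Gaussian. They also limit that choice. No full contrast in $\kappa_3$ and $\kappa_4$ separates two symmetric sources of positive kurtosis.

The theorems concern population criteria that must be valid for all sources. A criterion that fails this requirement may still work on a restricted family. Criteria that optimize over a continuum of test functions, as maximum entropy does through the output scale, are not covered. We have not studied the local minima or the on-line convergence of the contrasts constructed here.

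## 8 Appendices

### 8.1 Appendix A: proof of Lemma 3

Put $\bar g(y)=E[g(y+\sqrt{v/2}\,Z)]$. Differentiating the Gaussian kernel shows that $|\bar g|$, $|\bar g'|$ and $|\bar g''|$ are at most $B_1(1+y^2)$, where $B_1$ depends only on $g$ and $v$. Consequently

$$|\bar g(y+b)-\bar g(y)-b\bar g'(y)|\le B_2(1+y^2)b^2\quad\text{for all }y,b. \tag{12}$$

For $|b|\le1$ this follows from Taylor's formula. For $|b|>1$ it follows by bounding the three terms separately.

Let $U=\sqrt{w-v/2}\,Z+\sqrt N X_{(1-v)/N}$, so that $E[U^2]\le1$. Both expectations in the lemma have the form $E[\bar g(U+\Delta)]$, where $\Delta$ is independent of $U$, centered, and of variance $v-w$. For $T_{v,N}$ the variable $\Delta$ is Gaussian. For $T_{w,N}$ it is a copy of $\sqrt NX_{(v-w)/N}$. By (12), each expectation differs from $E[\bar g(U)]$ by at most $2B_2(v-w)$. ∎

### 8.2 Appendix B: proof of Lemma 5

Take $\mathcal T=\{1/K,2/K,\dots,1\}$, with $K$ chosen below, and write $M=M[u]$. Since $u(c)/c^\alpha\le Bc^{p-\alpha}$, we have $\delta\le M\le B$. Put $x_0=(\delta/B)^{1/(p-\alpha)}$ and $x=qc$.

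If $x\le x_0$, then $u(x)\le Bx^p\le\delta x^\alpha\le Mq^\beta c^\alpha$.

Suppose $x>x_0$. The function $e(y)=u(y)-My^\alpha$ is non-positive on $\mathcal T\cup\{0\}$, and $|e''|\le13B$. Choose $k$ with $k/K<x\le(k+1)/K$. Then $(k+1)/K\le c$, and the error formula for linear interpolation gives

$$e(x)\le\frac{13B}2\Big(x-\frac kK\Big)\Big(\frac{k+1}K-x\Big)\le\frac{7B}K(1-q).$$

On the other hand, $0<\alpha-\beta<1$ and $q^\beta c^\alpha\ge x^\alpha$, so

$$Mq^\beta c^\alpha-Mx^\alpha=Mq^\beta c^\alpha(1-q^{\alpha-\beta})\ge\delta x_0^\alpha(\alpha-\beta)(1-q).$$

Any integer $K\ge7B/\{\delta x_0^\alpha(\alpha-\beta)\}$ therefore suffices. ∎

### 8.3 Appendix C: a moment inequality

Let $2<p\le3$. Taylor's formula and the bound $|x+ty|^{p-2}\le|x|^{p-2}+|ty|^{p-2}$ give

$$|x+y|^p\le|x|^p+p\,\mathrm{sign}(x)|x|^{p-1}y+3|x|^{p-2}y^2+|y|^p.$$

Order the coordinates of the unit vector $\boldsymbol q$ so that $|q_1|$ is largest, and add the terms $q_jS_j$ one at a time. Each partial sum has variance at most one, so its absolute moment of order $p-2$ is at most one. Hence

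$$E[|\boldsymbol q\cdot\boldsymbol S|^p]\le\sum_j|q_j|^pE[|S_j|^p]+3(1-q_1^2).$$

Moreover,

$$1-\sum_j|q_j|^p\ge1-|q_1|^{p-2}\ge\frac{p-2}2(1-q_1^2).$$

For $B_0\ge6/(p-2)$, it follows that

$$E[|\boldsymbol q\cdot\boldsymbol S|^p]-B_0\le\sum_j|q_j|^p\big(E[|S_j|^p]-B_0\big).$$

Taking positive parts and using $p>\beta$ gives (7). ∎

### 8.4 Appendix D: proof of Corollary 1

Suppose that (9) holds. By Theorem 4, $F$ vanishes on $\mathcal D$ near $\theta(Z)$. Since $\mathcal D$ is convex, analytic continuation along segments from $\theta(Z)$ gives $J\equiv0$, contrary to assumption. So (9) fails, and $J$ is not a whitened contrast.

For the second claim, put

$$D(S)=\nabla F(\theta(S))\cdot E[\boldsymbol G''(S)-S\boldsymbol G'(S)].$$

For $S_\tau=e^{-\tau}S+\sqrt{1-e^{-2\tau}}\,Z$, Gaussian integration by parts gives $\frac d{d\tau}J(S_\tau)=D(S_\tau)$. Also $J(S_\tau)\to0$ as $\tau\to\infty$. If $D\le0$ for all sources, (9) would follow. Hence $D(S)>0$ for some source $S$.

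Let $\boldsymbol C_\omega$ rotate the pair $(S,S')$ by the angle $\omega$. Since the sources have mean zero and variance one, each output has the statistics

$$\theta(S)+\frac{\omega^2}2E[\boldsymbol G''(S)-S\boldsymbol G'(S)]+o(\omega^2).$$

Therefore $I_J(\boldsymbol C_\omega)=I_J(\boldsymbol I)-D(S)\,\omega^2+o(\omega^2)$. ∎
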